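# Sample Thresholds for Multi-View ICA with Shared, Individual and Dependent Sources: An Algorithm and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for multi-view independent component analysis (ICA) do not say how many samples are saved by combining views. We study this question for noisy linear ICA whose sources may be individual, shared by any subset of the views, or otherwise dependent across views. We fix the number of views and a finite list of source laws, which are non-Gaussian, have exponential moments and are perturbed by Gaussian noise. The number of sources with each law is arbitrary, and the largest view dimension $k$ grows.

To each source in each view we attach an explicit threshold $N^*$, given by a max–min formula over cumulants. For any $\eta>0$ and sample size $N\ge k^{1+\eta}$, a polynomial-time algorithm that knows the list of laws unmixes every source with $N\ge k^{\eta}N^*$. Conversely, under Haar orthogonal mixing, polynomials of degree up to a small power of $k$ estimate the mixing columns with $N\le k^{-\eta}N^*$ asymptotically no better than the zero estimator.

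If the first nonzero cumulant beyond the variance has order $r$ for all sources, plain sharing leaves the threshold for a whole view at order $k^{r/2}$. Dependence between pairwise independent views can lower it to $k^{3/2}$.

## 1 Introduction

ICA recovers independent sources from their linear mixtures (Comon, 1994). In neuroimaging and genomics, several datasets often describe the same samples, and multi-view methods unmix them together (Richard et al., 2020, 2021). Pandeva and Forré (2023) introduced ShIndICA, in which each view mixes shared sources with sources of its own, and established its identifiability. They named dependence between the sources of different views as the next case to understand.

Each view of that model is already an ICA model with an identifiable mixing matrix. For unmixing, the benefit of further views must therefore lie in the sample size. This matters in their transcriptome application, which has a few hundred dimensions and about 4000 samples. For a single view with nonzero kurtoses, order $k$ samples suffice without computational limits, while efficient methods use order $k^2$ (Auddy and Yuan, 2023). Which sources become efficiently recoverable inside this gap when views are combined?

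**Summary.** We answer this up to factors $k^{\eta}$, for a fixed number of views and finitely many fixed non-Gaussian source laws with exponential moments. Covariances split each view into subspaces. A higher cumulant becomes usable once the sample size exceeds the square root of the product of the dimensions it involves. Every recovered source lowers these dimensions, possibly in several views, and may make further cumulants usable. We show that low-degree polynomial estimators fail where this cascade stops. This is the customary form of evidence for computational hardness, not a lower bound against all polynomial-time algorithms.

**Contributions.** Under the assumptions of Section 2:

1. We give a threshold formula for each source in each view, for any sharing pattern, any cross-view dependence within a source, and any multiplicities.
2. We give a polynomial-time algorithm that attains it for all invertible mixing matrices once $N\ge k^{1+\eta}$.
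3. We prove a matching low-degree estimation lower bound under Haar mixing.
4. We deduce what shared sources save, and show that uncorrelated dependence can save much more.

## 2 Problem Formalization

Fix a number of views $D\ge1$, a noise level $\sigma>0$, and a finite set $\mathcal T$ of *types*. A type $t$ consists of a nonempty set of views $V_t$ and a probability law on $\mathbb R^{V_t}$. There are $m_t\ge1$ sources of type $t$. Source $j$ has type $t(j)$, and $J_d=\{j:d\in V_{t(j)}\}$ is the set of sources in view $d$. We observe $N$ independent copies of

$$
x_d=A_dz_d=\sum_{j\in J_d}a_{dj}z_{dj},\qquad z_{dj}=s_{dj}+\epsilon_{dj},\qquad d=1,\dots,D, \tag{1}
$$

where

1. the vectors $(s_{dj})_{d\in V_{t(j)}}$ are independent over $j$, each with the law of its type;
2. each $s_{dj}$ is centered and non-Gaussian, with $\mathbb E e^{a|s_{dj}|}<\infty$ for some $a>0$;
3. the $\epsilon_{dj}\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the sources;
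4. each $A_d$ is an invertible $k_d\times k_d$ matrix, $k_d=|J_d|$, and the scale is fixed by $\operatorname{Var}z_{dj}=1$.

An individual source has $|V_t|=1$. A shared source has equal coordinates $s_{dj}$ for all $d\in V_t$. ShIndICA uses individual sources and sources shared by all views. In (1), the coordinates of a source may have any joint law.

Let $k=\max_dk_d\to\infty$. Constants may depend on $D$, $\sigma$, the types and the parameter $\eta$ below, but not on the multiplicities or the mixing matrices. The algorithm knows the list of types, but not the $m_t$.

For $j$ of type $t$, write $\kappa_t(d_1,\dots,d_r)$ for the joint cumulant of $z_{d_1j},\dots,z_{d_rj}$. Views may repeat, and the value is zero if one of them is outside $V_t$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Sample Complexity Results

We first describe what covariances cannot distinguish. Join $d,e\in V_t$ when $\kappa_t(d,e)\neq0$. A *cluster* is a pair $(t,L)$, where $L$ is a connected component of this graph. Write $[t,d]$ for the cluster of type $t$ containing view $d$. Clusters $(t,L)$ and $(t',L)$ are *twins* if there are signs $\gamma_d$ with
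$$\kappa_{t'}(d,e)=\gamma_d\gamma_e\,\kappa_t(d,e)\qquad(d,e\in L).$$

Let $H$ be a nonempty set of clusters, thought of as those not yet recovered. If $[t,d]\in H$, let $n_H(t,d)$ be the total multiplicity of the twins of $[t,d]$ in $H$, itself included. Otherwise put $n_H(t,d)=1$. Define

$$
\operatorname{cost}(H)=\min\Big\{\prod_{i=1}^r n_H(t,d_i)^{1/2}\ :\ r\ge3,\ \ \kappa_t(d_1,\dots,d_r)\neq0,\ \ [t,d_1]\in H\Big\},
$$

$$
\boxed{\,N^*_{dj}=\max_{H\ni[t(j),d]}\operatorname{cost}(H).\,} \tag{2}
$$

Only finitely many cumulants matter. For each $t$ and $d\in V_t$, consider the multisets of at least three views that contain $d$ and have nonzero cumulant. By assumption 2, one of them contains only $d$. By Dickson's lemma, finitely many are minimal under inclusion. Let $r_0$ be the largest size of a minimal one, over all $t,d$. The minimum defining the cost is then attained with $r\le r_0$, and

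$$
\operatorname{cost}(H)\le n_H(t,d)^{r_0/2}\le k^{r_0/2}\qquad\text{whenever }[t,d]\in H. \tag{3}
$$

**Theorem 3.1.** *Consider model (1) under assumptions 1–4, and fix $\eta\in(0,1)$.*

**(a)** *Let $N\ge k^{1+\eta}$. There is a randomized algorithm, running in time polynomial in $k$ with real arithmetic, that returns a list of vectors for each view. For all invertible $A_1,\dots,A_D$, the following holds with probability $1-k^{-\omega(1)}$. Each vector $w$ listed for view $d$ satisfies*
$$\min_\pm\|A_d^\top w\pm e_j\|\le k^{-\eta/3}$$
*for some $j\in J_d$. No $j$ occurs twice, and every $j$ with $N\ge k^\eta N^*_{dj}$ occurs.*

**(b)** *Let $N\ge k$, and let the $A_d$ be independent Haar orthogonal matrices. For a view $d$ and any $I\subseteq J_d$, put*
$$\Theta_I=\sum_{j\in I}a_{dj}^{\otimes4},\qquad h=\#\{j\in I:N\le k^{-\eta}N^*_{dj}\}.$$
*There is a constant $\beta>0$ such that every tensor-valued polynomial $f$ of degree at most $k^\beta$ in the data from all views satisfies*
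$$\mathbb E\|f-\Theta_I\|_F^2\ge(1-o(1))\,h.$$

Parts (a) and (b) are proved in Appendices A and B.

The tensor $\Theta_I$ encodes the columns in $I$ up to sign and order. An estimator that omits $h$ columns and gets the others exactly right has error $h$. When $I$ consists of sources below threshold, (b) thus says that no low-degree estimator is asymptotically better than zero. The bound holds for every admissible choice of source laws, even when they are known.

**Corollary 3.2.** *Under assumptions 1–4, the following hold.*

1. *Suppose that every source is individual or shared by some set of views, and that its first nonzero cumulant beyond the variance has order $r$. If $m(V)$ sources appear in exactly the views $V$, each of them has threshold $m(V)^{r/2}$. In particular, $\max_jN^*_{dj}\asymp k_d^{r/2}$, as for view $d$ alone.*
2. *In every model, $\max_jN^*_{dj}\ge(k_d/|\mathcal T|)^{3/2}$.*

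*Proof.* In part 1, all correlations between different coordinates of a source equal $1-\sigma^2>0$. Each type is therefore one cluster, and types are twins exactly when they have the same views. Any $H$ containing a type with view set $V$ has cost at most $m(V)^{r/2}$, and the set of all such types attains this value. Some $V\ni d$ has $m(V)\ge k_d/2^{D-1}$.

For part 2, let $H$ consist of all clusters of the most frequent type $t$ in view $d$. Then $\operatorname{cost}(H)\ge m_t^{3/2}$. ∎

For ShIndICA with $D\ge2$ views and $c$ shared sources, part 1 gives the thresholds $c^{r/2}$ for shared sources and $(k_d-c)^{r/2}$ for individual ones. A second view can greatly help the smaller group. It does not change the exponent for the larger group, and neither does any fixed number of further views.

## 4 Estimation Procedure

The algorithm represents each view as a collection of *channels*. A channel is either one recovered source or the subspace of the unrecovered sources in one twin class. Each stage uses fresh samples.

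1. Whiten each view, and estimate the subspaces of its twin classes from cross-covariances.
2. Repeat the following $D|\mathcal T|$ times.
   - **(i)** Estimate the covariance between each recovered source and each channel. Keep its direction if its norm is at least half the smallest nonzero $|\kappa_t(d,e)|$.
   - **(ii)** For $3\le r\le r_0$, take every $r$-tuple of channels, with repetition allowed, whose dimensions satisfy $\sqrt{p_1\cdots p_r}\le k^{-\eta}N$. Extract source directions from its cumulant tensor (Lemma A.2).
   - **(iii)** Remove duplicates, refine the recovered directions (Lemma A.3), and rebuild the channels.

The refinement is needed because up to $k$ directions are removed at once. Small errors in the individual directions need not give a small error in their span.

## 5 Related Work

Sources that are dependent across views are the subject of independent vector analysis. Anderson et al. (2014) give its identification conditions, and our twin relation is the second-order obstruction familiar from that theory. The noise diversity condition of Richard et al. (2021) is one way to rule out twins. These works, like Pandeva and Forré (2023), do not determine sample thresholds in growing dimension.

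The closest ICA result is that of Auddy and Yuan (2023). For one view with nonzero kurtoses, they give an efficient estimator at order $k^2$ samples and a worst-case low-degree lower bound of that order, up to logarithms. Formula (2) agrees with their exponent. Their estimator has sharper error rates and needs fewer moments than ours. Bi et al. (2026) study statistical gains from several environments with a common mixing matrix, which is a different model.

The idea of a sequence of recovery steps governed by its hardest step comes from the leap complexity of Abbe et al. (2023) and the generative leap of Damian et al. (2025). The latter treat a hidden subspace of fixed dimension in a Gaussian background and bound a detection problem. Here every direction is non-Gaussian, the unknown subspaces have different growing dimensions, and detection can be easy. For example, $k$ whitened sources with excess kurtosis $\kappa$ give $\operatorname{Var}\|x\|^2=(2+\kappa)k$, against $2k$ for Gaussian data.

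We therefore use the estimation bound of Schramm and Wein (2022). See Wein (2023) and Kunisky et al. (2024) for low-degree estimation bounds in tensor problems. The decay of Haar cumulants goes back to Collins (2003), and our recursion is in the spirit of the orthogonality relations of Collins and Matsumoto (2017). The algorithm draws on tensor unfolding (Montanari and Richard, 2014), products of independent unfoldings (Damian et al., 2025), and rounding by Gaussian contraction (Ma et al., 2016; Schramm and Steurer, 2017).

## 6 Examples

In both examples all cross-covariances vanish, so canonical correlations show no relation between the views. Sources are scaled to satisfy assumption 4.

**Pairwise independent views.** Let $\xi$ be symmetric, with first nonzero cumulant beyond the variance at an even order $r\ge4$. Gauss–Hermite quadrature laws give every such $r$. Take three views and $k$ sources of one type, with $s_d=\gamma_d|\xi_d|$. The $\xi_d$ are independent copies of $\xi$, and $(\gamma_1,\gamma_2,\gamma_3)$ is an independent uniform sign vector with product one.

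Any two views are independent, so from one or two views the threshold is $k^{r/2}$. However, $\kappa(1,2,3)=(\mathbb E|\xi|)^3\ne0$, so from all three it is $k^{3/2}$. The saving is an arbitrarily large power of $k$, and the exponent in Corollary 3.2(2) is attained.

**A small auxiliary view.** Let view 1 contain $k$ Laplace sources. Give $p<k$ of them a partner in view 2, with the same magnitude and an independent sign. There are three clusters: the paired sources in view 1, their partners, and the rest of view 1. Call them $a,b,e$. Clusters $a$ and $e$ are twins.

The sets $\{a\}$, $\{a,e\}$, $\{a,b\}$ and $\{a,b,e\}$ have costs $p$, $k$, $p^2$ and $p^2$. The paired sources in view 1 thus have threshold
$$\max(k,p^2),$$
compared with $k^2$ without view 2. The order of the steps matters: initially, the cheapest cumulant involving view 1 costs $kp$, and the smaller threshold comes from unmixing view 2 first.

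## 7 Discussion

Within model (1), one formula describes both what the algorithm recovers and where low-degree estimation fails. It suggests a rule for data integration: an additional dataset may be most useful when it is related to the existing ones nonlinearly.

The results are asymptotic and leave a factor $k^\eta$ unresolved. The exponent of the running time depends on $\eta$ and the source laws. We do not treat a growing number of views or types, cumulants that shrink with $k$, or noise added after mixing.

## A Analysis of the Algorithm

By (3), we may discard samples so that $N\le k^{r_0}$. Split them into a constant number of batches, each of size $r_0N_0$, where $N_0\asymp N$. Put $\delta=k^{-\eta/2}$, so that $\sqrt{k/N_0}=O(\delta)$.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(\log k)^CY$ except with probability $k^{-\omega(1)}$. For matrices, $\tilde O$ refers to the operator norm. Statements about a batch are conditional on the earlier batches. We use polynomially many such statements in a constant number of stages, so they hold simultaneously.

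A *channel* for $G\subseteq J_d$ is a linear function $y=Bz_d\in\mathbb R^{|G|}$ of $x_d$, built from earlier batches, with $\|B-O\|\lesssim\delta$. Here the columns $o_j$ of $O$ are orthonormal for $j\in G$ and zero otherwise. We pad matrices with zero columns so that they are indexed by all sources.

We use three standard inequalities.

- **Burkholder.** Martingale differences satisfy $\|\sum_i X_i\|_{L^u}\le Cu(\sum_i\|X_i\|_{L^u}^2)^{1/2}$ for $u\ge2$.
- **Matrix Bernstein** (Tropp, 2012). Let $X_i$ be independent centered $a\times b$ matrices of norm at most $L$, and let $v=\max(\|\sum\mathbb EX_iX_i^*\|,\|\sum\mathbb EX_i^*X_i\|)$. Then $\mathbb P(\|\sum X_i\|\ge u)\le(a+b)e^{-u^2/(2v+2Lu/3)}$.
- **Entrywise products** (Horn and Johnson, 1991, §5.5). If $\operatorname{col}(X)\le\|X\|$ is the largest column norm, then $\|X\circ Y\|\le\operatorname{col}(X)\|Y\|$. If $X$ is a correlation matrix, then $\|X\circ Y\|\le\|Y\|$.

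### A.1 Cumulant Estimation

Take channels $y_i=B_iz_{d_i}$ for sets $G_i$ of sizes $p_i$, where $1\le i\le r$ and $2\le r\le r_0$. Let $\Lambda$ be diagonal with entries $\kappa_{t(j)}(d_1,\dots,d_r)$. Put $\lambda_j=\Lambda_{jj}$ for $j\in\bigcap_iG_i$, and $\lambda_j=0$ otherwise. These numbers lie in a fixed finite set.

The joint cumulant tensor of the channels, written as a $p_1\times(p_2\cdots p_r)$ matrix, is
$$T=B_1\Lambda(B_2\odot\cdots\odot B_r)^\top,$$
where $\odot$ is the columnwise Kronecker product. Replacing each $B_i$ by $O_i$ gives a matrix $T^0$. A columnwise Kronecker product is a submatrix of the full one, so $\|T^0\|=O(1)$ and $\|T-T^0\|\lesssim\delta$.

**Lemma A.1.** *One batch gives an estimate $\hat T=T+W$ such that, for any fixed $Z$ and any fixed $Q$ with $p'\le k^{r_0}$ columns,*
$$|\langle W,Z\rangle|\lesssim\frac{\|Z\|_F}{\sqrt{N_0}},\qquad \|WQ\|\lesssim\|Q\|\sqrt{\frac{p_1+p'}{N_0}}.$$

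*Proof.* We use the formula of Good (1975). Let $\zeta=e^{2\pi\mathrm i/r}$, combine $r$ independent samples into $\tilde z=\sum_{a=1}^r\zeta^az^{(a)}$, and put $\tilde y_i=B_i\tilde z_{d_i}$. The source vectors of $\tilde z$ are independent, and the law of each is invariant under multiplication by $\zeta$. Their unconjugated moments of orders $1,\dots,r-1$ therefore vanish. Their moments of order $r$ equal their cumulants, which are $r$ times those of $z$. Hence
$$\mathbb E\,\tilde y_1(\tilde y_2\otimes\cdots\otimes\tilde y_r)^\top=rT.$$
Let $\hat T$ be the real part of the average of $N_0$ independent copies, divided by $r$.

Consider a linear form, with coefficient tensor $Z$, in the tensor product of fewer than $r$ of the $\tilde y_i$, or in the centered product of all $r$. In source coordinates its coefficients have norm $O(\|Z\|_F)$. Each of its monomials is a product of independent centered factors, one for each source involved.

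Split the monomials into $O(1)$ groups according to the equalities and the order among their source indices. In each group, apply Burkholder's inequality to the largest index and repeat. Assumption 2 bounds the $L^u$ norm of the form by $(Cu)^C\|Z\|_F$. One more application, to the sample average with $u=\log^2k$, proves the first claim.

For the second, put $\xi=\tilde y_1$ and $\xi'=Q^\top(\tilde y_2\otimes\cdots\otimes\tilde y_r)$, with $\|Q\|=1$. The moment bound shows that both have second-moment matrices of norm $O(1)$, and that $\|\xi\|\lesssim\sqrt{p_1}$ and $\|\xi'\|\lesssim\sqrt{p'}$. Truncating at these levels changes the mean of $\xi\xi'^\top$ by $k^{-\omega(1)}$. Matrix Bernstein now gives
$$\|WQ\|\lesssim\sqrt{(p_1+p')/N_0}+\sqrt{p_1p'}/N_0.$$
The first term dominates because $p_1\le N_0$. ∎

The same argument bounds the error of ordinary sample covariances of the $z_d$ by $\tilde O(\delta)$.

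### A.2 Separation and Refinement

**Lemma A.2.** *Suppose $r\ge3$ and $\sqrt{p_1\cdots p_r}\le k^{-\eta}N$. From $O(1)$ batches one can compute, in polynomial time, a list of unit vectors, each within $\tilde O(\delta)$ of some $\pm o_{1j}$. Every $j$ with $\lambda_j\ne0$ is represented.*

*Proof.* 1. For independent estimates $\hat T,\hat T'$, define linear maps from $p_2\times p_2$ matrices to $p_1\times p_1$ matrices by
$$
\mathcal L(Y)=\hat T(Y\otimes I)\hat T'^\top,\qquad
\mathcal M(Y)=T(Y\otimes I)T^\top,\qquad
\mathcal D(Y)=\sum_j\lambda_j^2\,(o_{2j}^\top Yo_{2j})\,o_{1j}o_{1j}^\top .
$$
We have
$$\mathcal M(Y)=B_1\Lambda\big[(B_2^\top YB_2)\circ(B_3^\top B_3)\circ\cdots\circ(B_r^\top B_r)\big]\Lambda B_1^\top.$$
Replacing each $B_i$ by $O_i$ gives $\mathcal D(Y)$, because $O_3^\top O_3$ is diagonal. Therefore
$$
\|(\mathcal M-\mathcal D)Y\|\lesssim\delta\|Y\|,\qquad\|(\mathcal M-\mathcal D)Y\|_F\lesssim\delta\|Y\|_F. \tag{4}
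$$

Put $P=p_1\cdots p_r$. Lemma A.1 with $Q=I$ gives
$$\frac{\|\hat T'\|}{\sqrt{N_0}}\lesssim\frac1{\sqrt{N_0}}+\frac{\sqrt P}{N_0\sqrt{p_1}}\lesssim\frac\delta{\sqrt{p_1}}.$$
The error map $\mathcal E=\mathcal L-\mathcal M$ is
$$\mathcal E(Y)=W(Y\otimes I)\hat T'^\top+T(Y\otimes I)W'^\top.$$
Apply Lemma A.1 to the first term with $Q=(Y\otimes I)\hat T'^\top$, which has $p_1$ columns. Treat the transpose of the second term in the same way. For fixed $Y,Z$ this gives
$$
\|\mathcal E(Y)\|\lesssim\delta\|Y\|,\qquad|\langle Z,\mathcal E(Y)\rangle|\lesssim\delta\|Z\|_F\|Y\|/\sqrt{p_1}. \tag{5}
$$
Exchanging channels 1 and 2 gives maps in the other direction, with the corresponding bounds.

2. Let $p_*=\min(p_1,p_2)$. Start from a $p_*\times p_*$ matrix $Y_0$ of independent standard Gaussians on the smaller channel. Pass back and forth with fresh batches, setting $Y_u=\mathcal L_u(Y_{u-1})$. By (4) and (5), $\|Y_u\|\lesssim\sqrt{p_*}$ for bounded $u$.

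Let $\Pi_j^u=o_{ij}o_{ij}^\top$, where $i$ is the channel of $Y_u$, and put $g_j=\langle\Pi_j^0,Y_0\rangle$. For the sources of the starting channel, the $g_j$ are independent standard Gaussians. Expanding the recursion gives
$$
\langle\Pi_j^u,Y_u\rangle=\langle\mathcal M_1^*\cdots\mathcal M_u^*\Pi_j^u,\,Y_0\rangle+\sum_{v=1}^u\langle\mathcal M_{v+1}^*\cdots\mathcal M_u^*\Pi_j^u,\ \mathcal E_v(Y_{v-1})\rangle .
$$
By (4), the matrix paired with $Y_0$ is within $\tilde O(\delta)$ of $\lambda_j^{2u}\Pi_j^0$ in Frobenius norm, and it is independent of $Y_0$. Each term of the sum is $\tilde O(\delta)$ by (5), since both channels have dimension at least $p_*$. Thus
$$\langle\Pi_j^u,Y_u\rangle=\lambda_j^{2u}g_j+\tilde O(\delta).$$
Together with (4) and (5), this yields $\|Y_{u+1}\|\lesssim1+\delta\|Y_u\|$. Hence $\|Y_u\|\lesssim1$ once $u\ge1/\eta$. Stop on channel 1 at a constant time $\tau\ge1+1/\eta$. Then
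$$
Y_\tau=\sum_j\lambda_j^{2\tau}g_j\,o_{1j}o_{1j}^\top+\tilde O(\delta). \tag{6}
$$

3. If $p_1=1$, the lemma is trivial. Otherwise, keep the top left singular vector of $Y_\tau$ when the two largest singular values differ by at least 1. By (6) and Wedin's perturbation theorem, every kept vector is within $\tilde O(\delta)$ of some $\pm o_{1j}$.

Fix $j$ with $\lambda_j\ne0$. With probability at least $k^{-C'}$, we have $g_j\ge C\sqrt{\log k}$ and $|g_l|\le2\sqrt{\log k}$ for all $l\ne j$. For a large constant $C$, this forces the output to represent $j$. Repeat with $k^{C'+1}$ independent matrices $Y_0$ and the same batches. ∎

**Lemma A.3.** *Consider a channel for all of $J_d$. Suppose we have unit vectors $u_j$, $j\in F$, with $\|u_j-o_j\|\lesssim\delta$ after a choice of signs. From $O(1)$ batches one can compute new unit vectors whose matrix $U$ satisfies $\|U-O_F\|\lesssim\delta$, where $O_F=(o_j)_{j\in F}$.*

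*Proof.* Apply Lemma A.1 to $r$ copies of the channel. Then $\langle\hat T,u_j^{\otimes r}\rangle$ estimates the $r$-th cumulant of $z_{dj}$ within $\tilde O(\delta)$. For each $j$, choose the order $3\le r\le r_0$ with the largest absolute estimate. The true cumulant $\lambda_j$ of that order is nonzero. There are $O(1)$ orders, so we may treat each separately.

Let $U$ be the current matrix and $\Delta=\|U-O_F\|$. Let $Q$ have columns $u_j^{\otimes(r-1)}$. Since $Q^\top Q=(U^\top U)^{\circ(r-1)}$, we have $\|Q\|\le1+\Delta$. A fresh batch gives
$$\hat TQ=O\Lambda(O^\top U)^{\circ(r-1)}+\tilde O(\delta(1+\Delta)).$$
The $(j,j)$ entries of $O^\top U$ are $1+\tilde O(\delta)$. The remaining entries form a matrix $X$ with $\operatorname{col}(X)\lesssim\delta$ and $\|X\|\le1+\Delta$. As $r\ge3$, it follows that $\|X^{\circ(r-1)}\|\lesssim\delta(1+\Delta)$. Therefore
$$\hat TQ=O_F\operatorname{diag}(\lambda_j)+\tilde O(\delta(1+\Delta)).$$

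The same argument for a single column shows that each column has error $\tilde O(\delta)$. Normalize the columns and align their signs with the old ones. The hypothesis is preserved, and the new error satisfies $\Delta'\lesssim\delta(1+\Delta)$. Initially $\Delta\le2\sqrt k$, so $O(1/\eta)$ repetitions suffice. ∎

### A.3 Proof of Theorem 3.1(a)

1. *Whitening.* Whitening by a sample covariance gives $B_dz_d$, where $B_d^\top B_d$ is the inverse sample covariance of $z_d$. This is $I+\tilde O(\delta)$, whatever $A_d$ is. The polar decomposition shows that the whitened view is a channel for $J_d$, with some orthogonal matrix $O_d$.

2. *Twin classes.* The estimated cross-covariance of whitened views $d,e$ is
$$\sum_j\kappa_{t(j)}(d,e)\,o_{dj}o_{ej}^\top+\tilde O(\delta).$$
For a walk $\ell$ through the views, let $\rho_t(\ell)$ be the product of the covariances of type $t$ along it. Multiplying the estimates along a closed walk from $d$ gives $\sum_j\rho_{t(j)}(\ell)\,o_{dj}o_{dj}^\top+\tilde O(\delta)$.

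Twins have equal products on all closed walks from $d$. Conversely, suppose types $t,t'$ do. Following any path $\ell$ from $d$ and returning along it gives $\rho_t(\ell)^2=\rho_{t'}(\ell)^2$, so their components at $d$ agree. For each $e$ in this component, choose a path $\ell_e$ from $d$ to $e$ with nonzero product, and set $\gamma_e=\rho_{t'}(\ell_e)/\rho_t(\ell_e)\in\{\pm1\}$. The closed walk formed by $\ell_e$, the step from $e$ to $e'$, and the reverse of $\ell_{e'}$ gives $\kappa_{t'}(e,e')=\gamma_e\gamma_{e'}\kappa_t(e,e')$. So the clusters are twins.

Finitely many walks thus separate the twin classes. Lagrange interpolation in the corresponding matrices estimates each class projector within $\tilde O(\delta)$.

3. *Channels.* After each round, Lemma A.3 gives $\|U_d-O_{d,F_d}\|\lesssim\delta$ for the recovered set $F_d$. If $\hat P$ is an estimated class projector, then $\hat P(I-U_dU_d^\top)\hat P^\top$ is within $\tilde O(\delta)$ of the projector onto the unrecovered part of that class. Its eigenvectors with eigenvalues above $1/2$ define a channel for that part. Each column of $U_d$ defines a channel of dimension one.

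By Lemmas A.1 and A.2, every output of steps (i) and (ii), mapped back to the whitened view, is within $\tilde O(\delta)$ of some $\pm o_{dj}$. Two outputs are duplicates exactly when their inner product exceeds $1/2$ in absolute value. There are polynomially many tuples in a round, and they can share their batches.

4. *Progress.* Call $(t,d)$ *solved* if all sources of type $t$ lie in $F_d$. Suppose that some pair with $N\ge k^\eta N^*$ is unsolved at the start of a round.

If a cluster contains both solved and unsolved pairs, some nonzero covariance joins a solved pair to an unsolved one. Step (i) then solves the latter.

Otherwise the unsolved pairs form a set $H$ of clusters, and (2) gives $\operatorname{cost}(H)\le k^{-\eta}N$. Take a minimizer $(t,d_1,\dots,d_r)$ with $r\le r_0$ and $[t,d_1]\in H$. For each source $j$ of type $t$, the channel of view $d_i$ containing $j$ has dimension at most $n_H(t,d_i)$. Step (ii) therefore processes this tuple of channels and recovers $j$ in view $d_1$. So $(t,d_1)$ becomes solved.

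There are at most $D|\mathcal T|$ pairs, so all required pairs are solved by the last round. Composing the recovered directions with the whitening matrices gives vectors $w$ with $A_d^\top w=\pm e_j+\tilde O(\delta)$. ∎

## B Low-Degree Lower Bound

### B.1 Two Cumulant Inequalities

The first lemma is due to Schramm and Wein (2022). We include a proof for the form used here.

**Lemma B.1.** *Let $y$ be a scalar and $M$ a vector, both with finite moments of all orders. Let $Z$ be an independent standard Gaussian vector. Every polynomial $f$ of degree at most $q$ satisfies*
$$\mathbb E(f(M+\sigma Z)-y)^2\ge\operatorname{Var}y-\sum_{r=1}^q\frac{\sigma^{-2r}}{r!}\sum_{u_1,\dots,u_r}\kappa(y,M_{u_1},\dots,M_{u_r})^2.$$

*Proof.* For a multi-index $\nu$, let $\kappa_\nu$ be the joint cumulant of $y$ and $\nu_u$ copies of each $M_u$. As formal power series,
$$\mathbb E\,ye^{\langle v,M\rangle}=\Big(\sum_\nu\kappa_\nu v^\nu/\nu!\Big)\,\mathbb Ee^{\langle v,M\rangle}.$$
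Put $g(x)=\mathbb Ef(M+x)$ and substitute derivatives for $v$. This gives
$$\mathbb E\,yf(M+\sigma Z)=\sum_{|\nu|\le q}\frac{\kappa_\nu}{\nu!}\,\mathbb E\,\partial^\nu g(\sigma Z).$$
The Hermite expansion and Jensen's inequality give
$$\sum_\nu\frac{\sigma^{2|\nu|}}{\nu!}\big(\mathbb E\,\partial^\nu g(\sigma Z)\big)^2=\mathbb Eg(\sigma Z)^2\le\mathbb Ef^2.$$
By Cauchy–Schwarz, $2\,\mathbb Eyf\le\mathbb Ef^2+\sum_{|\nu|\le q}\kappa_\nu^2/(\nu!\,\sigma^{2|\nu|})$. The term $\nu=0$ is $(\mathbb Ey)^2$. ∎

Next, let $O^b$ be finitely many independent Haar matrices in $O(n_b)$. The columns of $O^b$ are labeled by a set $G_b$ of sources, and these sets may overlap. Fix $R$ such that $\theta_b:=4R/n_b\le1$ for all $b$.

A *configuration* $F=(F_0,\dots,F_v)$ is a list of nonconstant monomials in the entries of these matrices, with total degree at most $R$. Join two monomials if they use a common column label. For a connected component $\mathcal C$, let $\vartheta_{\mathcal C}$ be the largest $\theta_b$ among the matrices occurring in it. Define
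$$
\Psi(F)=\frac{\prod_{\mathcal C}\vartheta_{\mathcal C}}{\max_{\mathcal C}\vartheta_{\mathcal C}},\qquad
\operatorname{wt}(F)=\Psi(F)\prod_b\theta_b^{R_b/2},
$$
where $R_b$ is the total degree in $O^b$.

**Lemma B.2.** *Every configuration satisfies $|\kappa(F_0,\dots,F_v)|\le\operatorname{wt}(F)$.*

*Proof.* Fix $b$ with $R_b\ge1$, and write $O=O^b$ and $n=n_b$. Let $\partial_{il}$ be the derivative along left multiplication by rotations of the $(i,l)$ plane. Put $\mathcal A=\sum_{i<l}\partial_{il}^2$ and $\Gamma(f,g)=\sum_{i<l}\partial_{il}f\,\partial_{il}g$. Direct calculation gives
$$\mathcal AO_{aj}=-(n-1)O_{aj},\qquad\Gamma(O_{aj},O_{a'j'})=\mathbf 1\{a=a',j=j'\}-O_{aj'}O_{a'j}.$$
By Haar invariance, $\mathbb E[e^f(\mathcal Af+\Gamma(f,f))]=0$. Take $f=\sum_ix_iF_i$, divide by $\mathbb Ee^f$, and extract the coefficient of $x_0\cdots x_v$. The product rule yields
$$
(n-1)R_b\,\kappa(F)=\sum\Big[\mathbf 1\{a=a',j=j'\}\,\kappa(F^{\rm del})-\kappa(F^{\rm swap})\Big]. \tag{7}
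$$
The sum runs over the $R_b(R_b-1)$ ordered pairs of distinct factor positions, holding entries $O_{aj}$ and $O_{a'j'}$. In both new lists, the monomials containing these factors are merged into their product if they were different. The two factors are then deleted in $F^{\rm del}$, and replaced by $O_{aj'}O_{a'j}$ in $F^{\rm swap}$.

Each new configuration has weight at most $\operatorname{wt}(F)/\theta_b$:

- A swap preserves all degrees and joins at most two components. Both have $\vartheta_{\mathcal C}\ge\theta_b$, so $\Psi$ grows by at most the factor $1/\theta_b$.
- A deletion divides the degree factor by $\theta_b$. It acts within one component, since $j=j'$, and replaces that component by one or more whose values of $\vartheta$ are no larger. Since $\Psi=\min_{\mathcal C'}\prod_{\mathcal C\ne\mathcal C'}\vartheta_{\mathcal C}$, it does not increase $\Psi$.

A deletion can also produce the constant monomial 1. The cumulant is then zero, unless this is the only monomial. In that case it equals $1=\operatorname{wt}(F)/\theta_b$.

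Let $K$ be the maximum of $|\kappa(F)|/\operatorname{wt}(F)$ over the finitely many configurations. Applying (7) to a maximizer gives
$$K\le\frac{2(R_b-1)}{(n-1)\theta_b}\max(K,1)\le\tfrac12\max(K,1).$$
Hence $K\le1$. ∎

### B.2 Proof of Theorem 3.1(b)

1. *The hidden set.* We may assume $h\ge1$. Since $n_H$ increases with $H$,
$$\operatorname{cost}(H_1\cup H_2)\ge\min(\operatorname{cost}H_1,\operatorname{cost}H_2).$$
Let $H$ be the union of all sets of cost at least $k^\eta N$. Then $\operatorname{cost}(H)\ge k^\eta N>k$, and $h$ counts the $j\in I$ with $[t(j),d]\in H$.

Divide $H$ into twin classes, called *blocks*. Block $b$ has a set of views $L_b$ and a set $G_b$ of $n_b$ sources. By (3),
$$k^{2/r_0}\le n_b\le k. \tag{8}$$
After changing signs of source coordinates and their mixing columns, all sources of $G_b$ have the same covariance matrix on $L_b$. This changes neither the Haar law nor $\Theta_I$.

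2. *Side information.* Draw independent Haar matrices $O^b\in O(n_b)$. Write each $A_e$ as $A_e^0A_e^1$, where the $A_e^0$ are further independent Haar matrices. The matrix $A_e^1$ acts as $O^b$ on $G_b$ for each block with $e\in L_b$, and as the identity elsewhere. The $A_e$ then have the required joint law.

Reveal all $A_e^0$. In every sample, also reveal $s_{ej}$ and $\epsilon_{ej}$ whenever $[t(j),e]\notin H$. Conditionally on this information, $f$ is a polynomial of degree at most $q=\lfloor k^\beta\rfloor$ in $M+\sigma Z$, where
$$M_{(i,b,e,a)}=\sum_{j\in G_b}O^b_{aj}\,s^{(i)}_{ej}.$$
Here $i$ is a sample, $e\in L_b$ is a view and $a$ is a row. By rotation invariance, $Z$ is standard Gaussian and independent of $M$, the $O^b$ and the revealed information. From now on, cumulants are conditional on that information.

After undoing $A_d^0$, the target contains, in disjoint sets of coordinates, the tensors
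$$\Theta_b=\sum_{j\in I\cap G_b}(O^b_{\cdot j})^{\otimes4}\qquad(d\in L_b).$$
Put $h_b=|I\cap G_b|$, so that these numbers sum to $h$. The fourth moment of a coordinate of a uniform unit vector gives
$$\mathbb E\|\Theta_b-\mathbb E\Theta_b\|_F^2=h_b-\frac{3h_b^2}{n_b(n_b+2)}=(1-o(1))h_b.$$

Fix one such block $b_0$ with $h_{b_0}\ge1$. Let $K_r$ be the array of all $\kappa(y,M_{u_1},\dots,M_{u_r})$, where $y$ runs over the entries of $\Theta_{b_0}$. By Lemma B.1, it suffices to show
$$\sum_{r=1}^q\sigma^{-2r}\,\mathbb E\|K_r\|_F^2=o(1). \tag{9}$$

3. *Cheap cumulants are constant.* Condition also on $O=(O^b)$. The cumulant of $p$ entries $M_{(i_l,b_l,e_l,a_l)}$ vanishes unless they come from the same sample $i$. In that case it equals
$$
\sum_{j\in G_{b_1}\cap\dots\cap G_{b_p}}\chi_{ij}(e_1,\dots,e_p)\prod_{l=1}^pO^{b_l}_{a_lj}, \tag{10}
$$
where $\chi_{ij}$ is the cumulant of $s^{(i)}_{e_1j},\dots,s^{(i)}_{e_pj}$ given the revealed coordinates of that source. Call $\pi=\prod_l\sqrt{n_{b_l}}$ the *price* of (10).

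Suppose $\pi<\operatorname{cost}(H)$. Every unconditional cumulant joining a nonempty sublist of these hidden coordinates to one or more revealed coordinates is then zero. At order two, this holds because the coordinates lie in different clusters. At higher orders it follows from the definition of the cost.

By the moment–cumulant formula, the product of any such sublist is uncorrelated with every polynomial in the revealed coordinates. Polynomials are dense in their $L^2$ space, by the exponential moment assumption. The conditional moments are therefore constant, and $\chi_{ij}$ equals the unconditional cumulant.

That cumulant is zero for $p=1$, for $p\ge3$, and for $p=2$ with $b_1\ne b_2$. For $p=2$ with $b_1=b_2$, it does not depend on $j$, and $\sum_jO^{b_1}_{a_1j}O^{b_1}_{a_2j}=\mathbf 1\{a_1=a_2\}$. In all cases, (10) does not depend on $O$.

4. *Expansion.* The law of total cumulance (Brillinger, 1969) writes a joint cumulant as a sum, over partitions of its arguments, of joint cumulants of the conditional cumulants of the parts. Apply it to $K_r$, conditioning on $O$. Since $y$ is a function of $O$, it must form a part by itself. A cumulant with at least two arguments vanishes if one is constant. By step 3, every other part must have price at least $\operatorname{cost}(H)$.

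Put $R=r+4$. By (8), Lemma B.2 applies for large $k$ if $\beta<2/r_0$. A *pattern* is a partition of the $r$ positions, together with a label $(b,e)$ for each position. There are at most $R^{CR}$ patterns. Fix one with $v$ parts, of sizes $p_l$ and prices $\pi_l\ge\operatorname{cost}(H)$. Given a sample $i_l$ for each part and all $R$ row indices, it contributes
$$
\sum_{j_0,\dots,j_v}\Big(\prod_{l=1}^v\chi_{i_lj_l}\Big)\,\kappa(F_0,\dots,F_v). \tag{11}
$$
Here $F_l$ is a monomial using only the column label $j_l$, and $F_0$ consists of the four factors from the target.

A cumulant of order $p$ is bounded by $p^p$ times the $p$-th moment of the norm of the source vector. Conditional Jensen, Hölder's inequality and assumption 2 give $\|\prod_l\chi_{i_lj_l}\|_{L^2}\le R^{CR}$.

Group the terms of (11) by the equalities among $j_0,\dots,j_v$. There are at most $R^R$ possibilities, and the classes of equal labels are the components in Lemma B.2. The label of a component $\mathcal C$ lies in $G_b$ for every block $b$ occurring in $\mathcal C$, so it has at most $4R/\vartheta_{\mathcal C}$ possible values. Also $\max_{\mathcal C}\vartheta_{\mathcal C}\ge\theta_{b_0}$. Consequently
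$$\sum_{j_0,\dots,j_v}\Psi(F)\le R^R(4R)^v\,n_{b_0}.$$
Put $\Omega=\prod_bn_b^{R_b/2}=n_{b_0}^2\prod_l\pi_l$. Lemma B.2 now bounds the $L^2$ norm of (11) by $R^{CR}n_{b_0}/\Omega$.

5. *Summation.* Changing the sign of a row preserves Haar measure. Thus (11) vanishes unless every row of every $O^b$ occurs an even number of times. This leaves at most $R^R\Omega$ choices of rows, and there are at most $N^v$ choices of samples. The expected squared norm of the pattern's contribution is therefore at most
$$R^{CR}\,N^v\,\Omega\,\Big(\frac{n_{b_0}}{\Omega}\Big)^2=R^{CR}\prod_{l=1}^v\frac N{\pi_l}.$$

By (3),
$$N\le k^{-\eta}\operatorname{cost}(H)\le\operatorname{cost}(H)^{1-2\eta/r_0}\le\pi_l^{1-2\eta/r_0}.$$
By (8), $\pi_l\ge k^{p_l/r_0}$. Since $\sum_lp_l=r$, the product $\prod_l N/\pi_l$ is at most $k^{-2\eta r/r_0^2}$.

Sum over patterns by the triangle inequality, and use $R\le5r$ and $R\le q+4$. The left side of (9) is at most
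$$\sum_{r\ge1}\Big((q+4)^{C}\,k^{-2\eta/r_0^2}\Big)^r.$$
This is $o(1)$ when $\beta>0$ is small enough. ∎
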